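# The Cost of Error Accumulation: Nearly Tight Bounds for Deterministic Minimization of Smooth Convex Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of $F(x)=\int_{[0,1]^r}f(x,\omega)\,d\omega$ over a convex set of radius $R$. The integrand is convex in $x$ and may be non-smooth, while $F$ has an $L$-Lipschitz gradient. A method chooses both $x$ and $\omega$ at every call of the oracle. A quadrature rule provides an inexact first-order oracle, whose errors are accumulated by fast gradient methods. We show that no deterministic method can avoid the resulting overhead, and we determine its size.

Let $\kappa=LR^2/\epsilon$ and $\nu=V/\epsilon$ be large. If $f$ is jointly convex and $V$-Lipschitz in $\omega$, accuracy $\epsilon$ costs $\nu^{1/2}\kappa^{3/4}$ calls for $r=1$, and $\nu^{r/2}\kappa$ calls for $r\ge2$. If instead the derivatives of order $s$ in $\omega$ are bounded by $V$, it costs $\nu^{r/s}\kappa^{s/(2s-r)}$ calls for $r<s$, and $\nu^{r/s}\kappa$ calls for $r\ge s$. These are worst-case bounds over the dimension of $x$ and the feasible set. They are tight up to constants depending on $r$ and $s$, except for a logarithmic gap in the convex case with $r\le2$ and in the smooth case with $r=s$.

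**Keywords** Smooth convex optimization, inexact oracle, error accumulation, numerical integration, stochastic programming, lower complexity bounds.

**Mathematics Subject Classification** 90C25, 90C15, 90C60, 65D32

## 1 Introduction

Many smooth objective functions are evaluated by an inner numerical procedure. Devolder, Glineur and Nesterov [4] analyzed gradient methods in this situation through their $(\delta,L)$-oracle. To reach accuracy $\epsilon$, the classical gradient method makes $O(1/\epsilon)$ iterations with $\delta$ of order $\epsilon$. The fast gradient method makes $O(1/\sqrt\epsilon)$ iterations, but it accumulates errors and needs $\delta$ of order $\epsilon^{3/2}$. Given the cost $C(\delta)$ of one answer, Section 6.1 of [4] recommends the fast method if $C(\delta)$ grows more slowly than $1/\delta$, and the classical one if it grows faster.

This compares two schemes, and leaves open whether either of them is optimal for the total work. The lower bound of [4] on error accumulation concerns methods that see only the answers of the inexact oracle. The same model underlies the intermediate methods of [5] and the transfer theorem of [11]. Prescribed cost functions are studied in [16, 14]. An actual method, however, has access to the inner procedure. It can interrupt it, reuse its results, or merge it with the outer iterations. For saddle-point problems, for instance, the inner loop can be removed altogether [12]. It is therefore not clear that error accumulation has any unavoidable cost.

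We answer this question for deterministic methods when the inner procedure is numerical integration. This is the situation in stochastic programming with a few random factors, where the expectation is often smooth although each scenario is not [9]. The complexities of the two ingredients are classical: see [13] for optimization, [3] for integration of smooth functions and [10] for integration of convex ones. Parametric integration is treated in [8]. The closest lower bounds for a joint problem are those for finite sums [2, 17]. There the components are unrelated, and smoothness, if assumed, is assumed for each of them. Here the components depend regularly on $\omega$, only their integral is smooth, and the method is free to choose the discretization. We know of no earlier tight bounds in this setting.

Section 2 defines the two problem classes and states the main theorem. In Section 3 we obtain the upper bounds from the methods of [4]. For convex integrands, the recommendation of [4] turns out to be optimal up to a logarithm, and its three regimes correspond to $r=1$, $r=2$ and $r\ge3$. For smooth integrands with $r<s$ it is not optimal: it is better to keep a coarse rule and to treat it as a weakly smooth function.

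The lower bounds, proved in Sections 4–6, are the main contribution. We start from the maximum of affine functions used in [13], and in smoothed form in [7]. We give each affine piece its own smoothing width. This width is tiny at the value of $\omega$ where the piece is first revealed, and grows with the distance from it. The method thus meets an almost non-smooth function, while the integral is smooth. For convex integrands of one variable, the widths must have kinks, which have to be paid for by convexity. An energy argument, similar to the one used for the maximum overhang problem [15], shows that $T$ kinks of size $T^{-1/3}$ can be placed online. This yields the exponent $3/4$.

Section 7 compares the optimal methods with the usual two-level scheme, gives a consequence for smoothing by local averaging, and lists the questions that remain open.

## 2 Integral objective functions

### 2.1 Definitions

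All norms are Euclidean. Let $Q\subset\mathbb R^n$ be a convex body contained in the ball of radius $R$ around a given point $x_0\in Q$. Put
$$\hat Q=\{2y-x:\ x,y\in Q\},\qquad \Omega=[0,1]^r .$$
If $Q$ is a ball or a cube, then $\hat Q$ is the concentric copy three times larger. We consider the problem
$$F^*=\min_{x\in Q}F(x),\qquad F(x)=\int_\Omega f(x,\omega)\,d\omega. \tag{1}$$
The integrand $f$ is continuous on $\hat Q\times\Omega$ and convex in $x$. We assume that $F$ is differentiable and that
$$\langle\nabla F(x)-\nabla F(y),x-y\rangle\le L\|x-y\|^2\qquad\forall x,y\in\hat Q. \tag{2}$$
For a convex function on a convex body, this is equivalent to $L$-Lipschitz continuity of the gradient. We call such a function $L$-smooth.

**Definition 1** Such an integrand belongs to

- the class $\mathcal C$ if $f$ is jointly convex in $(x,\omega)$, and $f(x,\cdot)$ is $V$-Lipschitz for every $x\in\hat Q$;
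- the class $\mathcal S^s$, for an integer $s\ge1$, if for every $x\in\hat Q$ the function $f(x,\cdot)$ is of class $C^s$ and its partial derivatives of order $s$ are bounded by $V$ in absolute value.

For the class $\mathcal C$ we set $s=2$. Throughout, we write
$$\gamma=r/s,\qquad \kappa=LR^2/\epsilon,\qquad \nu=V/\epsilon .$$
The letters $c,C$ denote positive constants that depend only on $r$ and $s$.

A deterministic method knows $Q$, the class and the parameters. It queries points $(x,\omega)\in\hat Q\times\Omega$ adaptively and returns a point $\hat x\in Q$. Our methods need only one subgradient of $f(\cdot,\omega)$ at $x$ per call. Our lower bounds hold even if each call returns the *germ* of $f$ at $(x,\omega)$, that is, $f$ up to equality in a neighborhood of this point. They therefore hold for every local oracle.

### 2.2 Examples

*a. Recourse with a common random factor.* Let $f(x,\omega)=\sum_i\pi_i(\langle a_i,x\rangle-b_i+\omega)_+$, where $\pi$ is a probability vector and $r=1$. Every scenario is piecewise linear. The function $z\mapsto\int_0^1(z+\omega)_+d\omega$ is $1$-smooth, so $f\in\mathcal C$ with $V=1$ and $L=\|\sum_i\pi_ia_ia_i^T\|$.

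*b. Local averaging.* Let $\phi$ be convex and Lipschitz, let $B$ be a linear map, and put $f(x,\omega)=\phi(x+B\omega)$. Then $F$ is an average of $\phi$ over an $r$-dimensional neighborhood, in the spirit of [4, Section 2.3] and [6]. Whenever this average is smooth, $f$ belongs to $\mathcal C$.

### 2.3 Main result

**Theorem 1** *Let $\overline N$ and $\underline N$ be given by the following table.*

| Class | Case | $\overline N$ | $\underline N$ |
|---|---|---|---|
| $\mathcal C$ | $r=1$ | $\nu^{1/2}\kappa^{3/4}$ | $\nu^{1/2}(\kappa/\ln\kappa)^{3/4}$ |
| $\mathcal C$ | $r=2$ | $\nu\kappa$ | $\nu\kappa/\ln\kappa$ |
| $\mathcal C$ | $r\ge3$ | $\nu^{r/2}\kappa$ | $\nu^{r/2}\kappa$ |
| $\mathcal S^s$ | $r<s$ | $\nu^{r/s}\kappa^{s/(2s-r)}$ | $\nu^{r/s}\kappa^{s/(2s-r)}$ |
| $\mathcal S^s$ | $r=s$ | $\nu\kappa$ | $\nu\kappa/\ln\kappa$ |
| $\mathcal S^s$ | $r>s$ | $\nu^{r/s}\kappa$ | $\nu^{r/s}\kappa$ |

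*(a) Let $\kappa,\nu\ge1$. For every $n$ and $Q$, there is a deterministic method that makes at most $C\overline N$ subgradient calls and guarantees $F(\hat x)-F^*\le\epsilon$ on the whole class.*

*(b) Let $\kappa,\nu\ge C$. There is a cube $Q$ of radius $R$, in dimension $n\le C\underline N$, on which every deterministic method making at most $c\underline N$ calls has $F(\hat x)-F^*>\epsilon$ for some integrand of the class. This holds even if the calls return germs.*

If every $f(\cdot,\omega)$ were $L$-smooth, a fixed rule with $O(\nu^\gamma)$ nodes and $O(\kappa^{1/2})$ fast gradient iterations would suffice. Theorem 1 shows that this product is never attainable on our classes. The additional power of $\kappa$ is the cost of error accumulation.

## 3 Gradient methods with a quadrature oracle

### 3.1 Second differences and inexact oracles

A $(\delta,L')$-oracle for a convex function $\Phi$ on $Q$ returns, at each $y\in Q$, a pair $(v,g)$ such that
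$$0\le\Phi(x)-v-\langle g,x-y\rangle\le\tfrac{L'}2\|x-y\|^2+\delta\qquad\forall x\in Q.$$
We use the estimates (34) and (42) of [4], the latter with prox-function $\frac12\|x-x_0\|^2$. After $k$ calls of such an oracle, the primal gradient method (PGM) and the fast gradient method (FGM) return points of $Q$ with errors at most
$$\frac{L'R^2}{2k}+\delta\quad\text{(PGM)},\qquad\qquad \frac{2L'R^2}{k^2}+k\delta\quad\text{(FGM)}. \tag{3}$$
Neither method uses the values $v$.

For $x,y\in Q$, denote $\Delta\Phi(x,y)=\Phi(x)+\Phi(2y-x)-2\Phi(y)$. Integration of (2) gives $\Delta F(x,y)\le L\|x-y\|^2$.

**Lemma 1** *Let $\Phi$ be convex on $\hat Q$, and suppose that $\Delta\Phi(x,y)\le\frac{L'}2\|x-y\|^2+\delta$ for all $x,y\in Q$. Then its exact values and subgradients form a $(\delta,L')$-oracle on $Q$.*

*Proof* For $g\in\partial\Phi(y)$ we have $\Phi(2y-x)\ge\Phi(y)-\langle g,x-y\rangle$. Hence $0\le\Phi(x)-\Phi(y)-\langle g,x-y\rangle\le\Delta\Phi(x,y)$. □

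To prove Theorem 1(a), we divide $\Omega$ into $q^r$ cubes of side $1/q$, called cells. We then minimize the function $F_q$ obtained by applying a rule with positive weights on every cell.

### 3.2 Convex integrands

We use the midpoint rule. For a convex function of one variable, its error on an interval of length $1/q$ lies between $0$ and $1/(8q^2)$ times the increase of the slope on that interval. The total increase of the slope is at most $2V$. Replacing integrals by sums one coordinate at a time, we obtain
$$0\le F-F_q\le\beta:=\frac{rV}{4q^2}\quad\text{on }\hat Q .$$
Thus $\Delta F_q\le\Delta F+2\beta$, and Lemma 1 gives a $(2\beta,2L)$-oracle for $F_q$.

If $r=1$, FGM yields $F(\hat x)-F^*\le4LR^2/k^2+(2k+1)\beta$. This is at most $\epsilon$ for $k=\lceil\sqrt{8\kappa}\,\rceil$ and $q=\lceil\sqrt{2k\nu}\,\rceil$. The number of calls is $kq\le C\nu^{1/2}\kappa^{3/4}$.

If $r\ge2$, PGM yields $F(\hat x)-F^*\le LR^2/k+3\beta$. This is at most $\epsilon$ for $k=\lceil2\kappa\rceil$ and $q=\lceil\sqrt{2r\nu}\,\rceil$. The number of calls is $kq^r\le C\nu^{r/2}\kappa$.

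### 3.3 Smooth integrands

We use the tensor Gauss rule with $s^r$ nodes per cell. Its weights are positive, and it is exact for polynomials of degree less than $s$.

Let $g$ have partial derivatives of order $s$ bounded by $V'$ on a cube $D$ of side $b$. Its Taylor polynomial $P$ of degree $s-1$ satisfies $|g-P|\le c_0V'b^s$ on $D$, where $c_0=r^s/s!$. In particular,
$$|F-F_q|\le2c_0Vq^{-s}\quad\text{on }\hat Q.$$
By equivalence of norms on polynomials, $\max_D|P|\le c_1\operatorname{avg}_D|P|$, where $c_1\ge1$ depends only on $r$ and $s$. If $g\ge0$, it follows that
$$\max_Dg\le c_1\operatorname{avg}_Dg+(c_1+1)c_0V'b^s. \tag{4}$$

Fix $x,y\in Q$ and apply (4) to the nonnegative function
$$g(\omega)=f(x,\omega)+f(2y-x,\omega)-2f(y,\omega),$$
for which $V'=4V$. For any $\theta\in(0,1]$, each node lies in a cube $D$ of side $\theta/q$ contained in its cell. The average of $g$ over $D$ is at most $\theta^{-r}$ times its average over the cell. Summing (4) with the weights of the rule, we get
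$$\Delta F_q(x,y)\le c_1\theta^{-r}L\|x-y\|^2+4(c_1+1)c_0Vq^{-s}\theta^s .$$

Choose the least $q$ with $4(c_1+1)c_0Vq^{-s}\le\epsilon/4$. The rule then has at most $C\nu^\gamma$ nodes, and $|F-F_q|\le\epsilon/16$. By Lemma 1, $F_q$ has a
$$\big(\theta^s\epsilon/4,\ 2c_1\theta^{-r}L\big)\text{-oracle for every }\theta\in(0,1]. \tag{5}$$

If $r<s$, we run FGM with $\theta^s=1/k$. By (3), the error for $F_q$ is at most $4c_1LR^2k^{\gamma-2}+\epsilon/4$. This is at most $\epsilon/2$ for $k=\lceil(16c_1\kappa)^{1/(2-\gamma)}\rceil$. If $r\ge s$, PGM with $\theta=1$ gives the same accuracy for $k=\lceil4c_1\kappa\rceil$. In both cases $F(\hat x)-F^*\le\epsilon/2+\epsilon/8$. Since $1/(2-\gamma)=s/(2s-r)$, Theorem 1(a) is proved. □

## 4 A smoothed maximum with individual widths

Smoothing a maximum by random perturbations is a standard device, see for example [1]. We need a version in which the perturbations have very different sizes that depend on $\omega$.

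Let $\Psi(u)=u/(1-u)$ for $0\le u<1$, and $\Psi(u)=+\infty$ for $u\ge1$. Let $U_1,\dots,U_T$ be independent random variables in $[0,1]$ with $\mathbb P(U_i\ge u)=e^{-\Psi(u)}$. Their density is $(1+\Psi)^2e^{-\Psi}\le4/e<2$. For $y\in\mathbb R^T$ and positive widths $w_1,\dots,w_T$, define
$$S(y,w)=\mathbb E\max_i\,(y_i-w_iU_i),\qquad S_+(y,w)=\mathbb E\max\big\{0,\ \max_i\,(y_i-w_iU_i)\big\}.$$

**Lemma 2** *The function $S$ is convex and differentiable in $y$, and*
$$\langle\nabla_yS(y+h,w)-\nabla_yS(y,w),h\rangle\le16\sum_i\frac{h_i^2}{w_i}.$$
*The same holds for $S_+$.*

*Proof* Convexity is clear. Put $z_i=y_i-w_iU_i$. For $S_+$, add an index $0$ with $z_0=h_0=0$. The maximizing index is almost surely unique, so the function is differentiable, and its $i$-th partial derivative is the probability that $i$ is the maximizer. The left-hand side therefore equals $\mathbb E(h_{j'}-h_j)$, where $j$ maximizes $z$ and $j'$ maximizes $z+h$.

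Suppose that $h_{j'}\ne h_j$. Let $i\in\{j,j'\}$ have the larger value of $|h_i|$, so that $i\ne0$. Then
$$0\le z_j-z_{j'}\le h_{j'}-h_j\le2|h_i|.$$
Both $z_i$ and $m_i=\max_{l\ne i}z_l$ lie between $z_{j'}$ and $z_j$, so $|z_i-m_i|\le2|h_i|$. Consequently,
$$\mathbb E(h_{j'}-h_j)\le\sum_{i\ge1}2|h_i|\ \mathbb P\big(|z_i-m_i|\le2|h_i|\big).$$
For a fixed $i$, the variable $z_i$ is independent of $m_i$ and has density at most $2/w_i$. The probability is thus at most $8|h_i|/w_i$. □

Let $W=[-\frac12,\frac12]^r$ be the standard cell.

**Lemma 3** *Let $0<b\le1$ and $\omega^1,\dots,\omega^T\in W$, and put $w_i(\omega)=(b^2+\|\omega-\omega^i\|^2)^{s/2}$. Then $\omega\mapsto S(y,w(\omega))$ is of class $C^s$ on $W$. Its partial derivatives of orders $1,\dots,s$ are bounded by a constant that depends only on $r$ and $s$.*

*Proof* Put $d_i=w_i^{1/s}\le\sqrt{1+r}$ and $\bar y=\max_iy_i$. For real $\lambda$, let
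$$G_i=\Psi\big((y_i-\lambda)_+/w_i\big),\qquad G=\sum_iG_i .$$
The distribution function of the random maximum at $\lambda$ is $e^{-G}$. Hence
$$S=\bar y-\int_{-\infty}^{\bar y}e^{-G}\,d\lambda. \tag{6}$$
For fixed $\lambda$, the function $e^{-G}$ is infinitely differentiable in $\omega$, and all its derivatives vanish where $G=\infty$. We estimate them where $G$ is finite.

By homogeneity in $(b,\omega-\omega^i)$, we have $|\partial^\beta\ln w_i|\le Cd_i^{-|\beta|}$ for $1\le|\beta|\le s$. The function $z(t)=\Psi(e^t)$ satisfies $z'=z(1+z)$, so $|z^{(j)}|\le Cz(1+z)^j$ for $1\le j\le s$. The chain rule now gives
$$|\partial^\beta G|\le C(1+G)^{|\beta|}\sum_iG_id_i^{-|\beta|}.$$

A derivative of $e^{-G}$ of order $j\in\{1,\dots,s\}$ is a sum of at most $C$ terms $\pm e^{-G}\prod_{l=1}^m\partial^{\beta_l}G$, where $m\le j$ and $\sum_l|\beta_l|=j$. By Hölder's inequality,
$$\prod_{l=1}^m\sum_iG_id_i^{-|\beta_l|}\le G^{m-1}\sum_iG_id_i^{-j}\le CG^{m-1}\sum_i\frac{G_i}{w_i}.$$
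This derivative is therefore bounded by $Ce^{-G}(1+G)^{2s-1}\sum_iG_i/w_i$. For fixed $b$ the latter is bounded, and the integrand in (6) is supported in a fixed bounded interval. We may thus differentiate under the integral sign.

Finally, $\Psi'=(1+\Psi)^2\ge\Psi$ implies $\sum_iG_i/w_i\le-\partial G/\partial\lambda$ for almost every $\lambda$. Changing variables from $\lambda$ to $G$, we bound the derivative of $S$ by
$$C\int_0^\infty e^{-G}(1+G)^{2s-1}\,dG. \qquad\square$$

## 5 A resisting oracle on one cell

### 5.1 Placing kinks online

For convex integrands, a width $w_k$ has to be compensated by a convex function $P_k$ such that $P_k-w_k$ is convex. Later pieces must stay hidden below earlier ones, so the functions $P_k$ must decrease with $k$. For quadratic widths, one fixed paraboloid will do. For $r=1$ we need widths that grow linearly, and the next lemma provides the corresponding $P_k$.

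**Lemma 4** *Let $T\ge1$ and $\alpha=\frac12T^{-1/3}$. To any real numbers $t_1,\dots,t_T$ one can assign convex functions $P_1,\dots,P_T$ on $\mathbb R$, with $P_k$ depending only on $t_1,\dots,t_k$, such that*
$$\tfrac12t^2-\tfrac12\le P_T(t)\le\dots\le P_1(t)\le\tfrac12t^2, \tag{7}$$
*and $P_k(t)-\alpha|t-t_k|$ is convex for every $k$. The subgradients of $P_k$ at $t$ lie in $[t-1,t+1]$.*

*Proof* We construct the conjugates $\Gamma_k=P_k^*$, starting from $\Gamma_0(u)=u^2/2$. Let $\ell=2\alpha$. The slope of the chord of $\Gamma_{k-1}$ over $[a,a+\ell]$ is continuous in $a$ and takes all real values. Choose an interval $J_k$ of length $\ell$ for which this slope is $t_k$. Obtain $\Gamma_k$ from $\Gamma_{k-1}$ by replacing it on $J_k$ with this chord.

The function $\Gamma_k$ is convex, and $\Gamma_k\ge\Gamma_{k-1}$. It is affine with slope $t_k$ on $J_k$, so $J_k\subset\partial P_k(t_k)$. The slope of $P_k$ thus jumps by at least $2\alpha$ at $t_k$, and $P_k-\alpha|\cdot-t_k|$ is convex.

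It remains to bound $D_k=\Gamma_k-\Gamma_0$, which is nonnegative, Lipschitz and compactly supported. Put
$$e_k=D_k-D_{k-1},\qquad\mathcal E(D)=\int\big(\tfrac12(D')^2-D\big),\qquad I=\int D_T .$$
The function $e_k$ vanishes outside the interior of $J_k$, and there $D_k''=-1$. Integration by parts gives $\int D_k'e_k'=\int e_k$. Therefore
$$\mathcal E(D_{k-1})-\mathcal E(D_k)=\tfrac12\int(e_k')^2 .$$
Summing over $k$, we get $\sum_k\int(e_k')^2=-2\mathcal E(D_T)\le2I$.

On the other hand, if $u_k$ is the midpoint of $J_k$, then
$$\int e_k=-\int_{J_k}(u-u_k)e_k'(u)\,du\le\Big(\frac{\ell^3}{12}\int(e_k')^2\Big)^{1/2}.$$
Summing again and using the Cauchy–Schwarz inequality, we obtain $I^2\le T\ell^3I/6$. Since $T\ell^3=1$, this means $I\le1/6$.

Let $u_*$ maximize $D_T$. Then $u_*\in\partial\Gamma_T(u_*)$, so $D_T(u)\ge D_T(u_*)-(u-u_*)^2/2$ for all $u$. If $D_T(u_*)\ge1/2$, integration over $[u_*-1,u_*+1]$ gives $I\ge2/3$, a contradiction. Hence $\Gamma_0\le\Gamma_k\le\Gamma_0+\frac12$, and (7) follows by conjugation. The bound on subgradients follows from (7) by comparing $P_k(t)$ with $P_k(t\pm1)$. □

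### 5.2 The hard function

Define
$$\Lambda(T)=\begin{cases}T^{1/3}\ln(1+T)&\text{for }\mathcal C\text{ with }r=1,\\ T^{1-\gamma}&\text{for }\mathcal S^s\text{ with }r<s,\\ \ln(1+T)&\text{for either class with }r=s,\\ 1&\text{for either class with }r>s.\end{cases}$$

**Lemma 5** *For each class there are positive constants $\rho,\mu,c_*,C_*$, depending only on $r$ and $s$, with the following property. For every $T\ge1$, one can assign to each sequence $(x^k,\omega^k)_{k=1}^T$ in $[-3\rho,3\rho]^T\times W$ a continuous function $\varphi$ on this set such that:*

1. *The germ of $\varphi$ at $(x^k,\omega^k)$ depends only on the first $k$ points of the sequence.*
2. *$\varphi$ is convex in $x$, and vanishes for $\|\omega\|\ge1/4$.*
3. *The function $\Phi(x)=\int_W\varphi(x,\omega)\,d\omega$ is $C_*\Lambda(T)$-smooth.*
4. *$\Phi(x^k)\ge\min_{[-\rho,\rho]^T}\Phi+c_*$ for every $k$.*
5. *For $\mathcal S^s$, $\varphi(x,\cdot)$ is of class $C^s$, with partial derivatives of order $s$ bounded by $C_*$. For $\mathcal C$, $\varphi(x,\cdot)$ is $C_*$-Lipschitz and $\varphi+\mu\|\omega\|^2$ is jointly convex.*

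*Proof* We choose the affine pieces as in [13, 7]. At step $k$, let $\sigma(k)$ maximize $|x^k_j|$ among the indices $j$ not used before. Choose $\xi_k\in\{-1,1\}$ with $\xi_kx^k_{\sigma(k)}\ge0$, and put
$$y_k(x)=\xi_kx_{\sigma(k)}-2k/T .$$
Define $\bar x\in[-\rho,\rho]^T$ by $\bar x_{\sigma(k)}=-\rho\xi_k$. Then
$$y_k(x^k)\ge-2,\qquad y_k(\bar x)\le-\rho,\qquad y_i(x^k)\le y_k(x^k)-2/T\quad(i>k). \tag{8}$$

Except for the class $\mathcal C$ with $r=1$, we use the widths
$$w_k(\omega)=\big(T^{-2/s}+\|\omega-\omega^k\|^2\big)^{s/2}.$$
In the exceptional case we use $w_k(\omega)=1/T+\alpha|\omega-\omega^k|$, with $\alpha$ from Lemma 4. In all cases,
$$w_k(\omega^k)=\frac1T,\qquad w_k\le B:=(1+r)^{s/2}\ \text{ on }W,\qquad\int_W\frac{d\omega}{w_k(\omega)}\le C\Lambda(T). \tag{9}$$
Indeed, in the exceptional case the integral is at most $(2/\alpha)\ln(1+\alpha T)$. In the other cases it is at most $C\int_0^{\sqrt r}u^{r-1}(T^{-2/s}+u^2)^{-s/2}du$, which we split at $u=T^{-1/s}$.

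*a. Smooth integrands.* Fix a nonzero $C^\infty$ function $\chi:W\to[0,1]$ that vanishes for $\|\omega\|\ge1/4$. Put $\rho=B+3$ and
$$\varphi(x,\omega)=\chi(\omega)\,S\big(y(x),w(\omega)\big).$$
By (8) and (9), at the point $(x^k,\omega^k)$ we have $y_k-w_k>y_i$ for all $i>k$. This remains true nearby, where the pieces with $i>k$ can therefore be deleted from the maximum. This proves property 1.

Property 2 is clear, and property 3 follows from Lemma 2 and (9). For all $\omega$ we have $S(y(x^k),w(\omega))\ge-2-B$ and $S(y(\bar x),w(\omega))\le-\rho$. This gives property 4 with $c_*=\int\chi$. Finally, $|S|\le3\rho+2+B$ on the domain, so property 5 follows from Lemma 3 and the Leibniz rule.

*b. Convex integrands.* For $r\ge2$ let $P_k(\omega)=\|\omega\|^2$. For $r=1$ take $P_k$ from Lemma 4 with $t_k=\omega^k$. In both cases $P_{k+1}\le P_k\le\|\omega\|^2$, and $|P_k|\le B$ on $W$. Moreover, $P_k-uw_k$ is convex for every $u\in[0,1]$. Put $\rho=3B+4$, $\mu=65\rho$ and
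$$z_k=y_k(x)+\rho-B+P_k(\omega)-w_k(\omega)U_k-\mu\|\omega\|^2,\qquad\varphi=\mathbb E\max\{0,z_1,\dots,z_T\}. \tag{10}$$

At $(x^k,\omega^k)$, the smallest possible value of $z_k$ exceeds the largest possible value of each $z_i$ with $i>k$ by at least $1/T$. This follows from (8), (9) and $P_i\le P_k$, and it gives property 1.

Since $z_k\le4\rho-\mu\|\omega\|^2<0$ for $\|\omega\|\ge1/4$, property 2 holds. Property 3 follows from Lemma 2 for $S_+$ and from (9).

At $\bar x$ all the $z_k$ are nonpositive, so $\Phi(\bar x)=0$. At $x^k$ we have $z_k\ge2-\mu\|\omega\|^2$. Property 4 thus holds with $c_*$ equal to the volume of the ball of radius $\mu^{-1/2}$ in $\mathbb R^r$.

Finally, each $z_k$ is $C$-Lipschitz in $\omega$ on $W$, and each $z_k+\mu\|\omega\|^2$ is jointly convex. Taking the maximum and the expectation gives property 5. □

## 6 Lower complexity bounds

### 6.1 Proof of Theorem 1(b)

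Let $q,T\ge1$ be integers, to be chosen below. Divide $\Omega$ into $K=q^r$ cells $D$, with centers $\omega_D$. Put
$$A=\frac{2\epsilon}{c_*},\qquad\tau=\frac R{\rho\sqrt{KT}},\qquad Q=[-\tau\rho,\tau\rho]^{KT}.$$
This cube has radius $R$. Split $x$ into $K$ blocks $x_D\in\mathbb R^T$, one for each cell. Given functions $\varphi_D$ from Lemma 5, define
$$f(x,\omega)=A\,\varphi_D\big(x_D/\tau,\ q(\omega-\omega_D)\big),\qquad\omega\in D. \tag{11}$$
For the class $\mathcal C$, add to (11) the term $A\mu q^2\|\omega\|^2$. Up to an additive constant,
$$F(x)=\frac AK\sum_D\Phi_D(x_D/\tau). \tag{12}$$

*Membership in the class.* By property 2, expression (11) vanishes near the boundaries of the cells. For $\mathcal S^s$, the function $f(x,\cdot)$ is therefore of class $C^s$, with derivatives of order $s$ bounded by $AC_*q^s$.

For $\mathcal C$, the functions $q^2\|\omega\|^2$ and $\|q(\omega-\omega_D)\|^2$ differ by an affine function. By property 5, $f$ is jointly convex on each set $\hat Q\times D$. Near the boundaries of the cells it equals the added quadratic term. Thus $f$ is locally convex, and hence convex, on $\hat Q\times\Omega$. Its Lipschitz constant in $\omega$ is at most $Aq^2(C_*+2\mu\sqrt r)$.

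In both cases, the regularity in $\omega$ holds with constant $V$ if $q=\lfloor(c\nu)^{1/s}\rfloor$. By (12) and property 3, $F$ is smooth with constant
$$\frac{AC_*\Lambda(T)}{K\tau^2}=\frac{AC_*\rho^2\,T\Lambda(T)}{R^2}.$$
This is at most $L$ if $T$ is the largest integer with $T\Lambda(T)\le c\kappa$. For $\kappa,\nu\ge C$, both $q$ and $T$ are positive, and $KT$ is of the order of $\underline N$ in each row of the table.

*The resisting oracle.* Consider a deterministic method that makes fewer than $KT/2$ calls. Assign each query $(x,\omega)$ to a cell $D$ containing $\omega$. If the sequence of this cell has fewer than $T$ points, append the point $(x_D/\tau,\,q(\omega-\omega_D))$ to it. By properties 1 and 2, the germ of $f$ at the query is then determined, whatever points are appended later. If the sequence already has $T$ points, then $\varphi_D$ is completely determined, and so is the germ. We return this germ to the method.

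When the method returns $\hat x$, more than $K/2$ cells have received fewer than $T$ queries. To the sequence of each of these cells we append $(\hat x_D/\tau,0)$, and we complete it arbitrarily. This defines an integrand of the class that agrees with all the answers.

The set $Q$ is a product and (12) is separable. Hence $F(\hat x)-F^*$ is a sum of nonnegative contributions of the cells. By property 4, more than $K/2$ of them are at least $Ac_*/K$. Therefore $F(\hat x)-F^*>Ac_*/2=\epsilon$. □

### 6.2 Unconstrained problems

For convex integrands of one or two variables, the use of a cube is not essential.

**Theorem 2** *Let $r\in\{1,2\}$, $\nu\ge C$ and $\kappa\ge C\ln\nu$. With $\ln\kappa$ replaced by $\ln(\kappa\nu)$, the lower bound of Theorem 1(b) for $\mathcal C$ also holds when $Q$ is a Euclidean ball. It holds even if the integrand satisfies the assumptions for all $x\in\mathbb R^n$, the ball contains an unconstrained minimizer of $F$, and the method may query any $x\in\mathbb R^n$.*

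*Proof* Define $K,A,\tau$ as above, and let $n=2KT$. Consider a method that makes fewer than $KT/2$ calls.

When a cell $D$ receives its $k$-th query, with $k\le T$, choose a unit vector $a_{D,k}$. We take it orthogonal to all the vectors chosen earlier, and to all the points $x$ queried so far, including the current one. After the method stops, complete all sequences with arbitrary values of $\omega$. Choose the remaining vectors in the same way, orthogonal also to $\hat x$.

Define $z_{D,k}$ on the whole of $\mathbb R^n\times\Omega$ by (10), with $y_k(x)=\langle a_{D,k},x\rangle/\tau-2k/T$ and with $\omega$ replaced by $u=q(\omega-\omega_D)$. Use independent variables $U_{D,k}$, and put
$$f(x,\omega)=A\mu q^2\|\omega\|^2+A\,\mathbb E\max\big\{0,\ \max_{D,k}z_{D,k}\big\}.$$
The functions $P_k-U_{D,k}w_k$ are convex on $\mathbb R^r$, with slopes at most $C(1+\|u\|)$. Hence $f$ is jointly convex and $CAq^2$-Lipschitz in $\omega$. We can again take $q=\lfloor(c\nu)^{1/2}\rfloor$.

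At any query, a piece chosen later has $\langle a_{D,k},x\rangle=0$. If it belongs to the cell of the query, it is hidden as in Lemma 5. Otherwise $\|u\|\ge1/2$, and the piece is at most $\rho-(\mu-1)\|u\|^2<0$. The germs are therefore determined online.

The point $\bar x=-\tau\rho\sum_{D,k}a_{D,k}$ has norm $R$ and makes all the pieces nonpositive, so it minimizes $F$ over $\mathbb R^n$. At $\hat x$, more than half of the cells have a piece that is at least $2-\mu\|u\|^2$ on that cell. Thus $F(\hat x)-F^*>\epsilon$.

By Lemma 2, $F$ is smooth with constant $16A\tau^{-2}\max_{D,k}\int_\Omega d\omega/w_{D,k}$. Since $\|u\|\le q\sqrt r$ on $\Omega$, this integral is at most $CK^{-1}T^{1/3}\ln(1+qT)$ for $r=1$, and at most $CK^{-1}\ln(1+qT)$ for $r=2$. We can therefore take $T$ of order $(\kappa/\ln(\kappa\nu))^{3/4}$ and $\kappa/\ln(\kappa\nu)$, respectively. The assumptions ensure $T\ge1$. □

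## 7 Comparison with two-level schemes

### 7.1 Convex integrands

For the class $\mathcal C$, an answer of accuracy $\delta$ costs $C(\delta)=O((V/\delta)^{r/2})$ calls. The rule of [4, Section 6.1] selects FGM for $r=1$, either method for $r=2$, and PGM for $r\ge3$. By Theorem 1, these choices are optimal among all deterministic methods, up to a logarithm for $r\le2$. Adaptive placement of nodes, incremental updates, multilevel rules and reuse of earlier evaluations cannot improve the exponents.

In particular, fix $L,R,V$ and let $r=1$. A rule of accuracy $\epsilon$ has about $\epsilon^{-1/2}$ nodes, and FGM with exact gradients needs about $\epsilon^{-1/2}$ iterations. Yet the joint problem has complexity $\epsilon^{-5/4}$, up to a logarithm. The extra factor $\epsilon^{-1/4}$ is what it costs to raise the accuracy of the rule from $\epsilon$ to $\epsilon^{3/2}$.

### 7.2 Smooth integrands

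For $\mathcal S^s$ with $\gamma<1$, the same rule of [4] gives $O(\nu^\gamma\kappa^{(1+\gamma)/2})$ calls. This is not optimal, because
$$\frac12<\frac1{2-\gamma}<\frac{1+\gamma}2\qquad(0<\gamma<1).$$
The reason is (5). The parameter $\delta$ can be reduced by increasing the Lipschitz constant, and this is cheaper than adding nodes.

For $r=1$ and $s=2$ the complexity is $\epsilon^{-7/6}$, against $\epsilon^{-5/4}$ for convex integrands, although the two classes have the same quadrature rate. Thus the cost function $C(\delta)$ alone does not determine the complexity of a two-level problem.

### 7.3 Smoothing by local averaging

In Example b, suppose that $V$ is a sufficiently large constant multiple of $\epsilon$, so that averaging changes the function by $O(\epsilon)$. Suppose also that the average is smooth with $L=M^2/\epsilon$, as is usual in smoothing techniques. Every integrand of $\mathcal C$ can be viewed in this way, as a function of $n+r$ variables averaged over the last $r$ of them.

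Up to logarithms, Theorem 1 shows that the deterministic complexity of minimizing the average is $(MR/\epsilon)^{3/2}$ for $r=1$, and $(MR/\epsilon)^2$ for every fixed $r\ge2$. Smoothness after averaging over a segment improves on the exponent of the subgradient method. Smoothness after averaging over a square, without further assumptions, already does not.

### 7.4 Limitations

The lower bounds use determinism in an essential way, since each width is smallest where the method has chosen to look. We have not determined the randomized complexity of either class. We also do not know whether the logarithms in three rows of Theorem 1 are necessary.

Our classes place no bound on the subgradients of the individual functions $f(\cdot,\omega)$. In (11), their squared norms are at most $(A/\tau)^2\le CL\epsilon\nu^\gamma$. For $r\le s$, the lower bounds therefore remain valid if every $f(\cdot,\omega)$ is required to be $C\sqrt{LV}$-Lipschitz. For $r>s$ our hard integrands have larger subgradients, and the complexity under such an additional requirement may be smaller.

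## References

1. J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *Proceedings of COLT* (2014).
2. A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. *Proceedings of ICML* (2015).
3. N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation in *Journal of Complexity*, **31** (2015).
4. O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, **146**, 37–75 (2014).
5. O. Devolder, F. Glineur and Yu. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. *CORE Discussion Paper* 2013/17.
6. J. Diakonikolas and C. Guzmán. Optimization on a finer scale: bounded local subgradient variation perspective. arXiv:2403.16317 (2024).
7. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, **31**, 1–14 (2015).
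8. S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, **15** (1999).
9. H. Heitsch, H. Leövey and W. Römisch. Are quasi-Monte Carlo algorithms efficient for two-stage stochastic programs? *Computational Optimization and Applications*, **65** (2016).
10. C. Katscher, E. Novak and K. Petras. Quadrature formulas for multivariate convex functions. *Journal of Complexity*, **12**, 5–16 (1996).
11. P. Kerger, M. Molinaro, H. Jiang and A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. *Proceedings of ICML* (2024), arXiv:2406.00576.
12. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, **15**, 229–251 (2004).
13. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. John Wiley (1983).
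14. A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418 (2026).
15. M. Paterson, Y. Peres, M. Thorup, P. Winkler and U. Zwick. Maximum overhang. *American Mathematical Monthly*, **116** (2009).
16. G. Van Dessel and F. Glineur. Optimal inexactness schedules for tunable oracle-based methods. *Optimization Methods and Software* (2024).
17. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* (2016), arXiv:1605.08003.
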